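# Two-Point Criteria for the $H_\infty$ Property of Random Transfer Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devonport, Seiler and Arcak gave sufficient conditions for a Gaussian random transfer function to lie in $H_\infty$ almost surely. We give a necessary and sufficient condition for scalar or matrix-valued processes with analytic realizations, assuming only that the values at each *pair* of points are jointly Gaussian. In the centered case, an explicit functional $\mathcal B$ of the covariances satisfies $\mathcal B/\pi\le\mathbb E\|f\|_\infty\le4\mathcal B$, and $f$ is almost surely unbounded when $\mathcal B=\infty$. This extends Talagrand's majorizing measure theorem, which assumes that all finite-dimensional distributions are Gaussian. Necessity follows from an inequality, with optimal constant, that holds without any distributional assumption. We also bound both tails of the gain, and give an exact criterion for expansions whose weights are bounded and possibly dependent, under bounds on their Laplace and Fourier transforms.

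---

A random transfer function can serve as an uncertainty in small-gain analysis only if its realizations have finite gain. Devonport, Seiler and Arcak [1] called such models $H_\infty$ processes. Their main theorem constructs a Gaussian $H_\infty$ process from a covariance that extends analytically across the unit circle and meets some further conditions. Pillonetto and Bisiacco [2] have recently studied non-Gaussian models for the stronger property of a summable impulse response.

The best available criteria come from the theory of suprema of stochastic processes. For Gaussian processes, boundedness is characterized by the theorems of Fernique [3] and Talagrand [4]. Liu [5] recast the criterion in rate-distortion form, and van Handel [6] used that work to compare processes with nonzero means. There are analogues for sums of independent signs [7] and for infinitely divisible processes [8,9]. In the Gaussian theory, sufficiency uses only the distributions of individual increments. The proofs of necessity that we know, in all of these settings, use the joint distribution of the whole process.

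The closest work in the other direction is that of Berman [10,11], who derived unboundedness from two-point distributions through the regularity of occupation densities. We borrow his second-moment computation for the Fourier transform of an occupation measure. Our new ingredient is a separate minimum-phase filter for each point of the index set. It allows this computation to reach the exact threshold without any stationarity.

There are three contributions. The first is a necessary condition for the $H_\infty$ property of an arbitrary process, in terms of its two-point distributions (Theorem 2.1). The second is that this condition is exact for pairwise Gaussian processes and a wider class (Theorem 2.2), and for a class of expansions with bounded dependent weights (Theorem 2.5). The third is a two-sided bound on gain excursion probabilities for the class of Theorem 2.2 (Theorem 3.1).

For jointly Gaussian processes, and for independent uniform weights, exact criteria already follow from [4] and [7]. To our knowledge, Theorem 2.1 and the necessity statements beyond those cases are new. The longer proofs are collected in Section 5 and use neither [4] nor [7].

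### Notation

We write $j=\sqrt{-1}$ and $E=\{z:|z|>1\}$. For a matrix function $f$ on $E$, $\|f\|_\infty$ is the supremum of its largest singular value, and $H_\infty$ consists of the analytic $f$ for which this is finite. The letter $\mu$ always denotes a finitely supported probability measure, with masses $\mu_t$.

## 1. Preliminaries

**Definition 1.1.** A *z-domain process* is a random matrix function on $E$ with analytic realizations. It is an *$H_\infty$ process* if $\mathbb P(f\in H_\infty)=1$.

Requiring analyticity costs nothing when $f$ is centered and $k(z,w)=\mathbb E[f(z)f(w)^*]$ is holomorphic in $z$ and $w^*$. In that case $z\mapsto f(z)$ is a holomorphic map into $L^2(\mathbb P)$. Its Laurent series converges absolutely in $L^2$, hence almost surely, and defines an analytic version.

Let $T$ be the set of triples $t=(z,u,v)$ with $z\in E$ and $u,v$ unit vectors. Put
$$X_t=\operatorname{Re}[u^*f(z)v],\qquad\text{so that}\qquad\|f\|_\infty=\sup_{t\in T}X_t .$$
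By continuity, the supremum may be taken over a countable dense subset. When each $f(z)$ is integrable, we write $m=\mathbb Ef$, $m_t=\mathbb EX_t$ and $Y_t=X_t-m_t$.

**Definition 1.2.** A z-domain process is *pairwise Gaussian* if $(f(z),f(w))$ is Gaussian for all $z,w\in E$. More generally, an integrable process has *Gaussian type* $(d,\beta)$, for a pseudometric $d$ on $T$ and $0<\beta\le1$, if for all $t,t'\in T$ and $s\in\mathbb R$,
$$\mathbb E\,e^{s(Y_t-Y_{t'})}\le e^{s^2d(t,t')^2/2},\tag{U}$$
$$\big|\mathbb E\,e^{js(Y_t-Y_{t'})}\big|\le e^{-\beta^2s^2d(t,t')^2/2}.\tag{L}$$

A pairwise Gaussian process has type $(d,1)$ with $d(t,t')^2=\mathbb E(Y_t-Y_{t'})^2$. This $d$ is determined by the Hermitian and complementary covariances of the entries of $f$.

**Example 1 (pairwise Gaussian but not Gaussian).** Let $f(z)=\sum_{n\ge0}a_nw_nz^{-n}$, with $a_n>0$ square summable and $w_n$ real. A real linear functional of $(f(z),f(z'))$ has the form $\sum a_nx_nw_n$, where $(x_n)$ is a combination of four geometric sequences. All $5\times5$ Hankel determinants of $(x_n)$ therefore vanish.

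For $\eta\in\mathbb R^9$, set $P_i(\eta)=\det(\eta_{p+q}/a_{9i+p+q})_{p,q=0}^4$. Given the earlier weights, let $(w_{9i},\dots,w_{9i+8})$ have density $g+P_i(\partial)\psi_i$. Here $g$ is the standard Gaussian density, and $\psi_i$ is real, smooth, compactly supported and small enough to keep the density nonnegative. It may depend measurably on all earlier weights.

The Fourier transform of the perturbation vanishes wherever $P_i$ does, and vanishes to order five at the origin. Conditioning block by block shows that $f$ is pairwise Gaussian, with the same covariances as for independent standard normal weights. If $\psi_0\ne0$, it is not a Gaussian process.

### 1.1 The two-point functional

A *similarity kernel* is a family of symmetric functions $\kappa_s:T\times T\to[0,1]$, continuous in $s\ge0$, with $\kappa_s(t,t)=1$. Define
$$H_\mu(s,t)=-\log\sum_{t'}\mu_{t'}\kappa_s(t,t'),\qquad H_\mu(s)=\sum_t\mu_tH_\mu(s,t),$$
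$$B(\mu)=\int_0^\infty\frac{H_\mu(s)}{s^2}\,ds,\qquad\mathcal B=\sup_\mu B(\mu).$$
Sums run over the support of $\mu$. We say that $\kappa$ *dominates* $X$ if
$$\big|\mathbb E\,e^{js(X_t-X_{t'})}\big|\le\kappa_s(t,t')\qquad(s\ge0,\ t,t'\in T).$$
The left side is itself a similarity kernel, so every process has a dominating kernel determined by its two-point distributions. For $\kappa_s=e^{-s^2d^2/2}$, the functional $\mathcal B$ is a Laplace-transform relative of those in [3,5].

## 2. Characterizing $H_\infty$ Processes

We begin with a necessary condition for all processes, and then turn to classes for which it is also sufficient.

### 2.1 General Necessary Conditions

**Theorem 2.1.** *Let $f$ be any z-domain process, and let $\kappa$ dominate $X$. For every $\mu$ and every $y>0$,*
$$\mathbb E\exp\Big(-2y\Big[\|f\|_\infty-\sum_t\mu_tX_t\Big]\Big)\le\exp\Big(-\frac2\pi\int_0^\infty\frac{y\,H_\mu(s)}{y^2+s^2}\,ds\Big).\tag{1}$$
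*Consequently:*

*(a) If $\sup_\mu\int_0^\infty H_\mu(s)(1+s^2)^{-1}ds=\infty$, then $\mathbb P(f\in H_\infty)=0$.*

*(b) If each $f(z)$ is integrable, then*
$$\mathbb E\|f\|_\infty\ge\sum_t\mu_tm_t+\frac1\pi B(\mu).$$
*The constant $1/\pi$ cannot be increased, even for scalar processes.*

The proof, given in Section 5, treats the gaps $\max X-X_t$ as time delays. They are nonnegative, so a bank of stable filters followed by these delays is stable. We choose the filters so that the bank has mean-square gain at most one at almost every frequency. The Poisson formula then yields (1).

### 2.2 Pairwise Gaussian Processes

For a process of Gaussian type we compute $B$ from $\kappa_s=e^{-s^2d^2/2}$. Thus
$$B(\mu)=-\int_0^\infty\sum_t\mu_t\log\Big(\sum_{t'}\mu_{t'}e^{-s^2d(t,t')^2/2}\Big)\frac{ds}{s^2}.\tag{2}$$
To include the mean, put
$$\Gamma(c)=\sup_\mu\Big\{\sum_t\mu_tm_t+cB(\mu)\Big\}.$$
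The following is our main result. Its proof is deferred to Section 5.

**Theorem 2.2.** *Let $f$ have Gaussian type $(d,\beta)$. If $m$ is bounded and $\mathcal B<\infty$, then $f$ is an $H_\infty$ process. Otherwise $\mathbb P(f\in H_\infty)=0$. In both cases,*
$$\Gamma(\beta/\pi)\le\mathbb E\|f\|_\infty\le\Gamma(4).$$
*In particular, every centered pairwise Gaussian process satisfies*
$$\frac1\pi\mathcal B\le\mathbb E\|f\|_\infty\le4\mathcal B .$$

The constants do not depend on the numbers of inputs and outputs. Lemmas 5.1 and 5.2 below also give $\mathcal B/\pi\le\mathbb E\max_tY_t\le4\mathcal B$ for any finite family of centered variables whose differences are each Gaussian: apply them to $Y_t-Y_{t_0}$. Thus the majorizing measure theorem holds without joint Gaussianity.

**Remark 2.3.** The theorem contains the boundedness statement in the main theorem of [1]. If $T$ is partitioned into $N$ sets of $d$-diameter at most $\epsilon$, then keeping only the cell of $t$ in (2) gives
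$$H_\mu(s)\le s^2\epsilon^2/2+\log N.$$
Under the hypotheses of [1], $d$ is Lipschitz in $(1/z,u^*v)$, which ranges over a bounded three-dimensional set. Take $N=1$ for $s\le1$ and $\epsilon=1/s$ for $s>1$. Then $H_\mu(s)\le C\min\{s^2,\log(2+s)\}$, and $\mathcal B<\infty$.

### 2.3 Hermitian Stationary Processes

The Hermitian stationary, conjugate-symmetric models of [1] have Hermitian and complementary covariances
$$k(z,w)=\sum_{n\ge0}a_n^2(zw^*)^{-n},\qquad\tilde k(z,w)=\sum_{n\ge0}a_n^2(zw)^{-n},\qquad\sum_na_n^2<\infty.\tag{3}$$
Let $V(\epsilon)$ be the normalized Lebesgue measure of the set of $\theta\in[-\pi,\pi)$ with $\sum a_n^2(1-\cos n\theta)\le\epsilon^2$.

**Corollary 2.4.** *A centered, scalar, pairwise Gaussian process with covariances (3) is an $H_\infty$ process if*
$$\int_0^1\sqrt{\log(1/V(\epsilon))}\,d\epsilon<\infty,\tag{4}$$
*and is almost surely unbounded otherwise.*

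*Proof.* By Theorem 2.2, the alternative depends only on the covariances. We may therefore take $f=\sum a_nw_nz^{-n}$ with independent standard normal $w_n$. The Dudley–Fernique theorem for random Fourier series says that this series is almost surely bounded exactly when (4) holds [12, Chs. 5 and 15], [13]. ∎

In [1] the criterion for this class is stated as $\sum a_n<\infty$. That condition is sufficient but not necessary: the proof of necessity there identifies $H_\infty$ with the smaller class of summable impulse responses. For example, $a_n=1/(n+1)$ gives $\sum a_n^2(1-\cos n\theta)\le C|\theta|$, so (4) holds. For Gaussian processes this correction is classical.

### 2.4 Processes with Bounded Weights

Condition (L) cannot be omitted from Theorem 2.2.

**Example 2 (band-pass bank).** Let $p=(z-1)/(z+1)$, $\lambda_n=100^{-n}$ and $\phi_n=\lambda_np/(p+\lambda_n)^2$ for $n\ge1$. Since $\operatorname{Re}p>0$ on $E$, we have $|\phi_n|\le\min\{|p|/\lambda_n,\lambda_n/|p|\}$.

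With independent $\xi_n$ uniform on $[-1,1]$, the process $f=\sum\xi_n\phi_n$ therefore has $\|f\|_\infty\le3$. It satisfies (U) with $d^2$ equal to the variance of the increment. However, the points $p=\lambda_n$, with $u=v=1$, are $1/10$-separated in $d$. Uniform measures on these points make (2) arbitrarily large.

Theorem 2.1 is still exact for such models when it is used with the appropriate kernel. Let $f(z)=\sum_n\xi_n\phi_n(z)$ be a z-domain process, where $\sum_n\|\phi_n(z)\|^2<\infty$ and the series converges in $L^2$ for each $z$. Suppose that the real weights satisfy, for some $0<\beta\le1$ and all finitely supported real $x$,
$$|\xi_n|\le1,\qquad\mathbb E\,e^{\langle x,\xi\rangle}\le e^{|x|^2/2},\qquad\big|\mathbb E\,e^{j\langle x,\xi\rangle}\big|\le\exp\Big(-\beta\sum_n\min\{x_n^2,1\}\Big).\tag{5}$$
Independent weights uniform on $[-1,1]$ satisfy (5) with $\beta=1/6$, but independence is not assumed. Put
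$$x_n(t)=\operatorname{Re}[u^*\phi_n(z)v],\qquad\varphi_s(t,t')=\sum_n\min\{s^2(x_n(t)-x_n(t'))^2,1\}.$$

**Theorem 2.5.** *Assume (5), and compute $\mathcal B$ from $\kappa_s=e^{-\varphi_s}$. Then $f$ is an $H_\infty$ process if and only if $\mathcal B<\infty$, and*
$$\frac\beta\pi\mathcal B\le\mathbb E\|f\|_\infty\le34\,\mathcal B .$$

The proof is in Section 5.

## 3. Robustness Analysis with Pairwise Gaussian Processes

Small-gain guarantees require a bound on $\mathbb P(\|f\|_\infty>\gamma)$. In [1] this is obtained by counting upcrossings, for scalar Gaussian processes with smooth covariances on the unit circle. The next result, proved in Section 5, needs no such smoothness and applies to matrix-valued processes. Put
$$\sigma=\tfrac12\sup_{t,t'}d(t,t').$$
For a pairwise Gaussian process, $\sigma$ is the supremum of the standard deviations of the $X_t$.

**Theorem 3.1.** *Let $f$ be an $H_\infty$ process of Gaussian type $(d,\beta)$, with $\sigma>0$. Then $\sigma<\infty$, and for every $r>0$,*
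$$\mathbb P\big(\|f\|_\infty>\Gamma(4)+r\big)\le e^{-r^2/(4\sigma^2)},\qquad\mathbb P\big(\|f\|_\infty<\Gamma(\beta/\pi)-r\big)\le e^{-r^2/(8\sigma^2)}.$$

By the small-gain theorem, the feedback interconnection of $f$ with $G\in H_\infty$ is stable with probability at least $1-\epsilon$ whenever
$$\|G\|_\infty\Big(\Gamma(4)+2\sigma\sqrt{\log(1/\epsilon)}\Big)<1 .$$
The second inequality in the theorem limits how far any other estimate of the gain could improve on this test.

## 4. Conclusion

For a pairwise Gaussian transfer function, the mean and covariances decide the $H_\infty$ property. In the centered case they also determine the expected gain within a factor of $4\pi$, whatever the higher-order dependence. The underlying lower bound holds for every process.

We have shown that the constant $1/\pi$ is optimal over all processes, but not that either constant is optimal within the pairwise Gaussian class. We have also not determined all classes of models for which the bound is exact up to a constant.

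## 5. Proofs of Main Results

**Lemma 5.1.** *Let $(X_t)$ be real random variables dominated by $\kappa$, and let $M$ be their maximum over the support of $\mu$. Then (1) holds with $M$ in place of $\|f\|_\infty$, and*
$$\mathbb E\Big[M-\sum_t\mu_tX_t\Big]\ge B(\mu)/\pi .$$

*Proof.* For $t$ in the support, $0\le H_\mu(s,t)\le\log(1/\mu_t)$. On the half-plane $\operatorname{Re}p>0$, define the deterministic outer function
$$W_t(p)=\exp\Big(\frac1\pi\int_0^\infty\frac{p}{p^2+s^2}\,H_\mu(s,t)\,ds\Big).$$
Since $2p/(p^2+s^2)=(p-js)^{-1}+(p+js)^{-1}$, the function $\log|W_t|^2$ is the Poisson integral of $s\mapsto H_\mu(|s|,t)$. Hence $W_t$ is bounded and analytic, and its boundary values satisfy
$$|W_t(js)|^2=e^{H_\mu(|s|,t)}\quad\text{for almost every }s\in\mathbb R.$$
Moreover, $W_t(y)$ is positive for $y>0$. Set
$$\Phi(p)=\sum_t\mu_t\,e^{-p(M-X_t)}\,W_t(p).$$
Because $M-X_t\ge0$, every realization of $\Phi$ is bounded and analytic in the half-plane.

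On the imaginary axis, the common factor $e^{-jsM}$ has modulus one. For almost every $s$, therefore,
$$\begin{aligned}\mathbb E|\Phi(js)|^2&\le\sum_{t,t'}\mu_t\mu_{t'}\,\kappa_{|s|}(t,t')\,|W_t(js)|\,|W_{t'}(js)|\\&\le\sum_t\mu_t|W_t(js)|^2\sum_{t'}\mu_{t'}\kappa_{|s|}(t,t')=1 .\end{aligned}$$
The second line uses $ab\le(a^2+b^2)/2$ and the symmetry of $\kappa$. A bounded analytic function is the Poisson integral of its boundary values. The Cauchy–Schwarz inequality and Tonelli's theorem then give
$$\mathbb E\,\Phi(y)^2\le\frac1\pi\int_{\mathbb R}\frac{y}{y^2+s^2}\,\mathbb E|\Phi(js)|^2\,ds\le1 .$$
All terms of $\Phi(y)$ are positive, so Jensen's inequality for $\mu$ yields
$$\Phi(y)\ge\exp\Big(-y\Big[M-\sum_t\mu_tX_t\Big]+\frac1\pi\int_0^\infty\frac{y\,H_\mu(s)}{y^2+s^2}\,ds\Big).$$
The last two displays prove the first assertion. Applying Jensen's inequality to the expectation in that assertion gives
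$$\mathbb E\Big[M-\sum_t\mu_tX_t\Big]\ge\frac1\pi\int_0^\infty\frac{H_\mu(s)}{y^2+s^2}\,ds .$$
Now let $y\downarrow0$. ∎

**Proof of Theorem 2.1.** Since $\|f\|_\infty\ge M$, Lemma 5.1 gives (1) and the inequality in (b). For (a), take $y=1$ and note that $\|f\|_\infty-\sum\mu_tX_t\le2\|f\|_\infty$. It follows that $\mathbb E\,e^{-4\|f\|_\infty}=0$.

To prove optimality, first take $N$ independent symmetric signs $\varepsilon_i$, their exact kernel, and the uniform measure. Then
$$H_\mu(s)=-\log\big(N^{-1}+(1-N^{-1})\cos^2s\big).$$
As $N\to\infty$, the corresponding values $B_N$ of $B(\mu)$ increase to
$$\int_0^\infty\frac{-\log\cos^2s}{s^2}\,ds=\int_0^{\pi/2}\frac{-\log\cos^2s}{\sin^2s}\,ds=\pi .$$
The first equality follows by periodization, and the second by integration by parts.

Next take distinct $\zeta_1,\dots,\zeta_N$ on the unit circle, and put
$$f_q(z)=\sum_{i=1}^N\varepsilon_i\Big(\frac{1+\zeta_i/z}{2}\Big)^q .$$
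The $i$th term is bounded by one and tends to zero uniformly away from $\zeta_i$. As $q\to\infty$, we thus have $\|f_q\|_\infty\le1+o(1)$ and $f_q((1+q^{-2})\zeta_i)\to\varepsilon_i$. Use the uniform measure on these $N$ points, with $u=v=1$. Fatou's lemma shows that any constant $c$ valid in (b) satisfies $cB_N\le1$. Hence $c\le1/\pi$. ∎

The upper bounds use chaining with relative entropy, an established method [5,14,15]. We need the entropy inequality: if $\int e^Z\,dR\le1$ for a probability measure $R$, then
$$\int Z\,dQ\le D(Q\,\|\,R),\tag{6}$$
where $D$ denotes relative entropy.

We also use the following construction. Let $\kappa_s=e^{-\varphi_s}$, let $\tau$ be a random index with law $\mu$, and fix scales $s_0<s_1<\cdots$. Given the outcome $\omega$ of the original experiment, draw independent indices $U_i$, where $U_i=t$ with probability
$$\mu_t\exp\big(H_\mu(s_i,\tau)-\varphi_{s_i}(\tau,t)\big).$$
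Write $H_i=H_\mu(s_i)$ and $F_i=\varphi_{s_i}(\tau,U_i)$. The relative entropy of this conditional law with respect to $\mu$ has mean
$$H_i-\mathbb EF_i\ge0.\tag{7}$$

**Lemma 5.2.** *Let $(Y_t)$ be a finite family satisfying (U) and $\mathbb E\,e^{sY_t}\le e^{s^2\sigma_0^2/2}$ for all real $s$. Let $A$ be an event of probability $e^{-\ell}>0$, and let $\tau$ be a random index with conditional law $\mu$ given $A$. With $B$ as in (2),*
$$\mathbb E[Y_\tau\mid A]\le4B(\mu)+2\sigma_0\sqrt\ell .$$

*Proof.* Carry out the construction under $\mathbb P(\cdot\mid A)$, with $\varphi_s=s^2d^2/2$ and $s_i=4^is_0$. Denote the resulting expectation by $\mathbb E_A$.

Put $\lambda_i=s_i/\sqrt{17}$, so that $\lambda_i^{-2}=s_i^{-2}+s_{i-1}^{-2}$ for $i\ge1$. The triangle and Cauchy–Schwarz inequalities give
$$\lambda_i^2\,d(U_i,U_{i-1})^2/2\le F_i+F_{i-1}.$$
Apply (6) with $R=\mathbb P\otimes\mu\otimes\mu$, with $Q$ the law of $(\omega,U_i,U_{i-1})$, and with
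$$Z=\lambda_i(Y_t-Y_{t'})-\lambda_i^2d(t,t')^2/2 .$$
By (7), $D(Q\|R)=\ell+H_i+H_{i-1}-\mathbb E_A[F_i+F_{i-1}]$. Consequently,
$$\mathbb E_A[Y_{U_i}-Y_{U_{i-1}}]\le(\ell+H_i+H_{i-1})/\lambda_i .$$
The same argument with one index gives
$$\mathbb E_AY_{U_0}\le\lambda_0\sigma_0^2/2+(\ell+H_0)/\lambda_0 .$$
As $i\to\infty$, the conditional law of $U_i$ concentrates on indices at distance zero from $\tau$. By (U), variables at distance zero agree almost surely. Thus $\mathbb E_AY_{U_i}\to\mathbb E_AY_\tau$, and summation yields
$$\mathbb E_AY_\tau\le\frac{s_0\sigma_0^2}{2\sqrt{17}}+\frac{4\sqrt{17}\,\ell}{3s_0}+\frac{5\sqrt{17}}4\sum_{i\ge0}\frac{H_\mu(s_i)}{s_i}.$$
Average over $s_0\in[a,4a]$ with density $1/(s_0\log4)$ to obtain
$$\mathbb E_AY_\tau\le\frac1{\log4}\Big(\frac{3a\sigma_0^2}{2\sqrt{17}}+\frac{\sqrt{17}\,\ell}{a}+\frac{5\sqrt{17}}4B(\mu)\Big).$$
The infimum over $a>0$ of the first two terms in parentheses is $\sigma_0\sqrt{6\ell}$. Finally, $\sqrt6/\log4<2$ and $5\sqrt{17}/(4\log4)<4$. ∎

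**Proof of Theorems 2.2 and 3.1.** For $t=(z,u,v)$, write $-t=(z,-u,v)$. Since $Y_t=(Y_t-Y_{-t})/2$, condition (U) gives
$$\mathbb E\,e^{sY_t}\le e^{s^2d(t,-t)^2/8}\le e^{s^2\sigma^2/2}.\tag{8}$$

*Upper bounds.* Let $\tau$ maximize $X_t$ over a finite set $T_0\subset T$. By (8), Lemma 5.2 applies with a finite $\sigma_0\le\sigma$. For every event $A$ of positive probability, it gives
$$\mathbb E\Big[\max_{T_0}X\,\Big|\,A\Big]\le\Gamma(4)+2\sigma_0\sqrt{\log(1/\mathbb P(A))}.$$
Take $A$ to be the whole space and let $T_0$ increase to a countable dense set. This proves $\mathbb E\|f\|_\infty\le\Gamma(4)$. Since $\Gamma(4)\le\|m\|_\infty+4\mathcal B$, the sufficiency in Theorem 2.2 follows. Taking instead $A=\{\max_{T_0}X>\Gamma(4)+r\}$ proves the first tail bound.

*Lower bounds.* By (L), the kernel $e^{-\beta^2s^2d^2/2}$ dominates $X$. Using it replaces $H_\mu(s)$ by $H_\mu(\beta s)$ and $B(\mu)$ by $\beta B(\mu)$. Theorem 2.1(b) gives $\mathbb E\|f\|_\infty\ge\Gamma(\beta/\pi)$.

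If $d(t,t')>0$, Fourier inversion shows that $X_t-X_{t'}$ has a density bounded by $1/(\beta d(t,t'))$. Hence
$$\mathbb P(\|f\|_\infty\le\gamma)\le\frac{4\gamma}{\beta\,d(t,t')}.$$
Thus $f$ is almost surely unbounded if $\sigma=\infty$. If $\sigma=0$, then $f=m$ almost surely and $\mathcal B=0$, so Theorem 2.2 is immediate.

Suppose that $0<\sigma<\infty$. Then $H_\mu(\beta s)\le2\sigma^2s^2$, and
$$\int_0^\infty\frac{H_\mu(\beta s)}{y^2+s^2}\,ds\ge\beta B(\mu)-\int_0^\infty\frac{2\sigma^2y^2}{y^2+s^2}\,ds=\beta B(\mu)-\pi\sigma^2y .$$
Put $b=\sum\mu_tm_t+\beta B(\mu)/\pi$ and $\bar Y=\sum\mu_tY_t$. Inequality (1) now gives
$$\mathbb E\,e^{-2y(\|f\|_\infty-b-\bar Y)}\le e^{2\sigma^2y^2}.$$
By (8) and convexity, $\mathbb E\,e^{-2y\bar Y}\le e^{2\sigma^2y^2}$ as well. The Cauchy–Schwarz inequality gives $\mathbb E\,e^{-y(\|f\|_\infty-b)}\le e^{2\sigma^2y^2}$. With $y=r/(4\sigma^2)$, Markov's inequality yields
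$$\mathbb P(\|f\|_\infty\le b-r)\le e^{-r^2/(8\sigma^2)}.\tag{9}$$
Letting $b$ approach $\Gamma(\beta/\pi)$ proves the second tail bound.

If $m$ is unbounded, point masses show that $\Gamma(\beta/\pi)=\infty$. The same is true if $m$ is bounded and $\mathcal B=\infty$. In either case $b$ can be arbitrarily large, and (9) shows that $\|f\|_\infty=\infty$ almost surely. ∎

**Proof of Theorem 2.5.** *Lower bound and necessity.* By passage to the limit, (5) extends to $x\in\ell^2$. Thus $\kappa_s^\beta$ dominates $X$. By concavity,
$$-\log\sum_{t'}\mu_{t'}\kappa_s(t,t')^\beta\ge\beta H_\mu(s,t),$$
so the lower bound follows from Theorem 2.1(b).

Suppose that $f$ is an $H_\infty$ process. For a sufficiently small $s_*>0$ and all $t,t'$,
$$\big|\mathbb E\,e^{js_*(X_t-X_{t'})}\big|\ge1-\mathbb E\min\{2,2s_*\|f\|_\infty\}>e^{-\beta}.$$
Then $\varphi_{s_*}(t,t')<1$, which forces $|x(t)-x(t')|<1/s_*$. Hence $H_\mu(s)\le s^2/s_*^2$ for all $\mu$. This bounds the part of $B(\mu)$ over $s\le1$. Theorem 2.1(a) bounds the part over $s\ge1$, uniformly in $\mu$. Therefore $\mathcal B<\infty$.

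*Upper bound.* We combine the construction above with Talagrand's device of stopping a chain separately in each coordinate [8, Ch. 9]. It suffices to treat a finite index set and finitely many weights, because deleting coordinates decreases $B(\mu)$ and the truncated series converge in $L^2$.

Let $\tau$ maximize $X_t$, and let $\mu$ be its law. Take $s_i=2^is_0$, with $s_0$ so small that $s_0|x_n(t)-x_n(t')|\le1$ for all $n,t,t'$. Write $x=x(\tau)$ and $x^i=x(U_i)$.

For $i\ge1$, define a vector $w^i$ as follows. Set $w^i_n=x^i_n-x^{i-1}_n$ if $|x^l_n-x^{l-1}_n|\le3/s_l$ for every $1\le l\le i$, and set $w_n^i=0$ otherwise. Put
$$\rho=x-x^0-\sum_{i\ge1}w^i .$$
Fix a coordinate $n$. If $|x_n-x^l_n|\le1/s_l$ for all $l$, the chain is never stopped and $\rho_n=0$. Otherwise, let $l\ge1$ be the first index at which this inequality fails. No stopping occurs before $l$, so
$$|\rho_n|\le\frac1{s_{l-1}}+\sum_{i\ge l}\frac3{s_i}=\frac8{s_l}.$$
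At most $F_l$ coordinates fail at index $l$. Since $|\xi_n|\le1$, inequality (7) gives
$$\mathbb E\langle\rho,\xi\rangle\le8\sum_lH_l/s_l .$$

Next,
$$s_i|w^i_n|\le3\min\big\{1,\ \max(s_i|x_n-x^i_n|,\ s_{i-1}|x_n-x_n^{i-1}|)\big\},$$
so $s_i^2|w^i|^2\le9(F_i+F_{i-1})$. The vector $w^i$ is a function of $U_0,\dots,U_i$ alone. We may therefore apply (6) with $R=\mathbb P\otimes\mu^{\otimes(i+1)}$ and $Z=s_i\langle w^i,\xi\rangle-s_i^2|w^i|^2/2$. Together with (7), this gives
$$s_i\,\mathbb E\langle w^i,\xi\rangle\le\sum_{l\le i}H_l+\tfrac92(H_i+H_{i-1}).$$
Adding these estimates, we obtain
$$\mathbb EX_\tau\le\mathbb EX_{U_0}+\Big(8+2+\frac{27}4\Big)\sum_{l\ge0}\frac{H_l}{s_l}.$$
Since $H_\mu$ is nondecreasing, $H_l/s_l\le2\int_{s_l}^{2s_l}H_\mu(s)s^{-2}ds$. The last term is thus at most $34B(\mu)$. As $s_0\downarrow0$, the conditional law of $U_0$ tends uniformly to $\mu$, so $\mathbb EX_{U_0}\to0$. This proves the upper bound, and hence sufficiency. ∎
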